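# When Is the Low-Thrust Transfer Using Natural Precession a Convex Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-fuel transfers between circular orbits are considered in Edelbaum's averaged model, with a bounded acceleration and a node driven by $J_2$ only. The duration and the total nodal rotation are prescribed. When the precession must be accelerated, the problem restricted to inclinations between 77.07 and 90 deg is equivalent to a convex program. The same holds below 77.07 deg when the precession must be slowed, and symmetrically for retrograde orbits.

In these two cases an extremal that stays in the band is the unique optimum in the band, at any thrust level. It is optimal among all transfers if its cost is below an explicit bound. In the near-polar case, the optimal cost within the band is jointly convex in the end orbits (in suitable coordinates), the duration and the eighth root of the nodal rotation. In the two opposite cases, non-optimal extremals and non-global local minima exist near every orbit interior to the band.

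## 1. Introduction

A vehicle visiting several objects in low Earth orbit can rarely afford to rotate its line of nodes by thrusting. It moves instead to a drift orbit, where the Earth flattening closes the gap in Right Ascension of the Ascending Node (RAAN). The low-thrust version of this maneuver is usually studied with Edelbaum's averaged dynamics [1].

- In [2] the transfer is built from two Edelbaum arcs and a coast, and it is used to plan debris removal missions.
- In [3] Cerf formulates the optimal control problem, analyzes its extremals and computes thrust-coast-thrust solutions by shooting. He points out that local minima arise because the RAAN is defined modulo $2\pi$.
- In [4,5,6] the approach is extended by yaw switch steering, explicit approximations and drag.
- In [7,8] related transfer and scheduling problems are solved by differential evolution.

These methods rely on necessary conditions, approximations or numerical search. Conjugate point tests such as [9] give local optimality. To our knowledge, no global optimality result is available for the problem of [3] once the RAAN constraint raises the cost above Edelbaum's value.

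This paper asks whether the problem is convex once the number of nodal revolutions is fixed, so that a shooting solution is the global optimum. The answer changes at the inclination $I_s\approx77.07$ deg, which appears in [3] as a pole of the singular acceleration.

- Accelerating the precession above $I_s$ and slowing it below $I_s$ are convex problems, for transfers confined to the corresponding band (Properties 4 and 7). The confinement can be dropped below an explicit cost. The first case concerns sun-synchronous orbits up to 1600 km altitude and includes the example of [3]. Its convexity appears when the RAAN replaces the time as independent variable.
- The two other cases are not convex, even for arbitrarily close orbits (Property 5). A short thrust-coast-thrust extremal that coasts at least half of the time can nevertheless fail only if it is nearly tangent to a curve of constant precession rate (Property 6).

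Several tools are borrowed. Sufficiency of the maximum principle under convexity goes back to Mangasarian [10]. Exact convex relaxations are standard in powered descent [11], and a change of independent variable convexifies the timing of a prescribed robot path in [12]. Comparing two trajectories at equal fractions of an integral is the device used to prove the one-dimensional Henstock-Macbeath and Borell-Brascamp-Lieb inequalities [13].

## 2. Problem Formulation and Analysis

This section writes the problem in a plane where the cost is a length. An exact comparison between an extremal and any other transfer is then derived from the Pontryagin Maximum Principle (PMP).

### 2.1 Dynamics

The velocity $V$, the inclination $I$ and the RAAN $\Omega$ of the averaged circular orbit obey [3]

$$\dot V=-f\cos\beta,\qquad \dot I=\frac{2f\sin\beta}{\pi V},\qquad \dot\Omega=-kV^7\cos I. \tag{1}$$

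Here $k=3J_2R_E^2/(2\mu^3)$. The controls are the out-of-plane angle $\beta$ and the acceleration $f\in[0,f_{\max}]$. As in the classical reading of Edelbaum's formula as a law of cosines, an orbit is represented by the point

$$x=V\left(\cos\frac{\pi I}{2},\ \sin\frac{\pi I}{2}\right),\qquad\text{so that}\quad |\dot x|=f. \tag{2}$$

A *transfer* is a Lipschitz curve with $|\dot x|\le f_{\max}$ in the sector $0\le I\le\pi$. The limit $V=0$ is allowed. The precession rate $\omega(x)=kV^7\cos I$ is homogeneous of degree 7. The symmetry $(I,\Omega)\to(\pi-I,-\Omega)$ exchanges retrograde and prograde orbits, so the results are stated for prograde end orbits.

For $I\le\pi/2$ set $h=\omega^{1/7}$, which is homogeneous of degree 1. Let $n$ be a unit vector normal to $x$. In polar coordinates, a function $V\eta(\vartheta)$ has the Hessian $V^{-1}(\eta+\eta'')\,n\otimes n$. With $\vartheta=\pi I/2$ this gives

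$$\nabla^2h=\frac{h}{\alpha^2V^2}\left(\alpha^2-7-6\tan^2I\right)n\otimes n,\qquad \alpha=\frac{7\pi}{2}. \tag{3}$$

The parenthesis vanishes at $I_s\approx77.07$ deg. Up to its sign, it is the denominator of the singular control in [3, Eq. (45)]. Define the low band and the polar band by

$$\mathcal L=\{0\le I\le I_s\},\qquad \mathcal P=\{I_s\le I\le\pi/2\}.$$

Both are closed convex cones, with openings of about 121 and 20 deg in the plane. By Eq. (3), $h$ is strictly convex on the non-radial segments of $\mathcal L$ and strictly concave on those of $\mathcal P$. On a ray with $I<\pi/2$ it is linear and non-constant. Composing with the powers $7$ and $-7$ gives the following result.

**Property 1 : Curvature of the precession rate.** *On $\mathcal L$, $h$ is convex and $\omega$ is strictly convex. On $\mathcal P$, $h$ is concave, and $1/\omega$ is strictly convex where $\omega>0$.*

### 2.2 Optimal Control Problem

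The *data* are the end orbits $x_0,x_f$, the duration $T>0$ and the nodal rotation $W=\Omega_0-\Omega_f$. The rotation is a real number, not reduced modulo $2\pi$. The Optimal Control Problem (OCP) is

$$\min\ J=\int_0^T|\dot x|\,dt\quad\text{s.t.}\quad |\dot x|\le f_{\max},\quad x(0)=x_0,\quad x(T)=x_f,\quad \int_0^T\omega(x)\,dt=W. \tag{4}$$

Assume that $d=|x_f-x_0|\le f_{\max}T$. The transfers with Edelbaum's cost $d$ run monotonically along the segment $[x_0,x_f]$. Their rotations fill the interval $[W_-,W_+]$, where

$$W_\pm=\frac1{f_{\max}}\int_{[x_0,x_f]}\omega\,d\ell+\Big(T-\frac d{f_{\max}}\Big)\omega_\pm \tag{5}$$

and $\omega_-,\omega_+$ are the extreme rates on the segment. The data are called *accelerating* if $W>W_+$ and *decelerating* if $W<W_-$.

Let the end orbits lie in the same band. By reflection in the ray $I=I_s$, a transfer that meets this ray costs at least

$$\Lambda=\sqrt{V_0^2+V_f^2-2V_0V_f\cos\gamma},\qquad \gamma=\min\Big\{\pi,\ \frac\pi2\big(|I_0-I_s|+|I_f-I_s|\big)\Big\}. \tag{6}$$

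Two operations are useful when the end orbits lie in $\mathcal P$.

- **Folding.** Replacing $I$ by $\min(I,\pi-I)$ preserves the speed and raises $\omega$ wherever it moves the point. If the cost is below $\Lambda$, the folded transfer stays in $\mathcal P$.
- **Projection.** Let $K\subset\mathcal P$ be a closed convex set containing the end orbits. By Property 1, the set $K_*=\{x\in K:\omega(x)\ge\min(\omega(x_0),\omega(x_f))\}$ is convex. Projecting a transfer in $K$ onto $K_*$ does not increase its speed, and raises $\omega$ wherever it moves the point.

**Property 2 : Confinement.** *A transfer in $K$ either stays in $K_*$, or can be replaced by a transfer in $K_*$ with the same end orbits and duration, no larger cost and a strictly larger rotation. For $K=\mathcal P$ this alternative also holds for every transfer of cost below $\Lambda$. If the end orbits lie in $\mathcal L$, every transfer of cost below $\Lambda$ stays in $\mathcal L$.*

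### 2.3 Extremal Analysis

Let $p$ be the costate of $x$, let $\lambda=-p_\Omega$, and let $c\in\{0,1\}$ be the cost multiplier. By the PMP [14], $\lambda$ and the Hamiltonian $H$ are constant along an extremal, and

$$\dot p=-\lambda\nabla\omega(x),\qquad p\cdot\dot x-c|\dot x|=f_{\max}(|p|-c)_+=H-\lambda\omega(x). \tag{7}$$

The extremal is normal if $c=1$. It is called *accelerating* if $\lambda>0$ and *decelerating* if $\lambda<0$. By Eq. (7), any coast takes place at the highest rate met during the transfer in the first case, and at the lowest in the second. The case $\lambda=0$ gives Edelbaum's segment.

Let $y$ be any transfer, with data $(y_0,y_f,T',W')$ and cost $J'$. It need not be compared with $x$ at equal dates. Choose an increasing bi-Lipschitz map $s$ from $[0,T]$ onto $[0,T']$ and set $Y=y\circ s$. Since $|\dot Y|\le f_{\max}\dot s$,

$$e:=c|\dot Y|-p\cdot\dot Y+f_{\max}(|p|-c)_+\,\dot s\ \ge\ 0. \tag{8}$$

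Integrating by parts and using Eq. (7),

$$cJ'=\int_0^Te\,dt+p(T)\cdot y_f-p(0)\cdot y_0-HT'+\lambda\int_0^T\big(\nabla\omega(x)\cdot Y+\omega(x)\dot s\big)dt. \tag{9}$$

For $y=x$ and $s=t$ we have $e=0$. Since $\nabla\omega(x)\cdot x=7\omega(x)$, Eq. (9) becomes

$$cJ=p(T)\cdot x_f-p(0)\cdot x_0-HT+8\lambda W. \tag{10}$$

If $y$ has the same end orbits and duration as $x$, subtraction gives

$$c(J'-J)=\int_0^Te\,dt+\lambda\int_0^T\big(\nabla\omega(x)\cdot(Y-x)+\omega(x)(\dot s-1)\big)dt. \tag{11}$$

These identities hold whatever the sequence of thrust, coast or singular arcs.

### 2.4 Convex Cases

Assume that $\omega>0$ along the extremal $x$. For a function $\psi$, denote

$$R_\psi(y,x)=\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x).$$

If $\psi$ is strictly convex, this remainder is positive for $y\ne x$.

**Case $\lambda>0$ in the polar band**

Let $x$ and $y$ stay in $\mathcal P$, with $\omega(y)>0$. We compare them at equal fractions of their nodal rotations. Set $\rho=(W'/W)^{1/8}$ and define $s$ by

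$$\int_0^{s(t)}\omega(y)=\rho^8\int_0^t\omega(x).$$

With $v=h(Y)/h(x)$, this means $\dot s=\rho^8v^{-7}$. Since $h$ is concave and homogeneous of degree 1, $\nabla h(x)\cdot Y\ge h(Y)$. The inequality of arithmetic and geometric means, applied to eight terms, yields

$$\nabla\omega(x)\cdot Y+\omega(x)\dot s\ \ge\ \omega(x)\,(7v+\rho^8v^{-7})\ \ge\ 8\rho\,\omega(x).$$

We insert this in Eq. (9). A transfer on which $\omega$ vanishes is treated by adding to it a small vector interior to $\mathcal P$ and passing to the limit.

**Property 3 : Lower bound from one extremal.** *Let $x$ be an accelerating extremal in $\mathcal P$ with $\omega>0$. Every transfer in $\mathcal P$, whatever its data, satisfies*

$$cJ'\ \ge\ p(T)\cdot y_f-p(0)\cdot y_0-HT'+8\lambda\,W^{7/8}\,W'^{\,1/8}. \tag{12}$$

*Equality holds for $y=x$.*

Now let $y$ have the same end orbits and duration as $x$, with $J'\le J$ and $W'\ge W$. Assume either that $y$ stays in $\mathcal P$, or that $J<\Lambda$.

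By Eqs. (10,12), no transfer in $\mathcal P$ with these end orbits and this duration has a cost at most $J$ and a rotation above $W$. Property 2 then shows that $y$ stays in $\mathcal P_*$ and that $W'=W$. Thus $\dot s=\omega(x)/\omega(Y)$, and Eq. (11) reads

$$c(J'-J)=\int_0^Te\,dt+\lambda\int_0^T\omega(x)^2\,R_{1/\omega}(Y,x)\,dt. \tag{13}$$

The left side is not positive, so Property 1 forces $Y=x$. Then $\dot s=1$ and $y=x$.

**Case $\lambda<0$ in the low band**

Let $x$ and $y$ stay in $\mathcal L$, with the same end orbits and duration. Taking $s=t$ in Eq. (11),

$$c(J'-J)=\int_0^Te\,dt+|\lambda|\int_0^TR_\omega(y,x)\,dt+\lambda(W'-W). \tag{14}$$

If $J'\le J$ and $W'\le W$, Property 1 again forces $y=x$. Together with Property 2, the two cases give the following result.

**Property 4 : Global optimality.** *Let $x$ be an extremal with $\omega>0$, which is either accelerating and contained in $\mathcal P$, or decelerating and contained in $\mathcal L$.*

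- *Every other transfer in the same band with the same data has a strictly larger cost.*
- *If $J<\Lambda$, this holds for all transfers, in the band or not.*
- *Both statements extend to competitors whose rotation $W'$ only satisfies $\lambda(W'-W)\ge0$.*

An abnormal extremal thrusts continuously, since $\dot p\neq0$ makes the zeros of $p$ isolated. Meeting the precessing target earlier and then coasting with it would realize the same data at a lower cost. Within the same class of competitors, the abnormal extremals of Property 4 are therefore minimum-time transfers.

### 2.5 Nonconvex Cases

Let $x_d$ be interior to $\mathcal L$ and set $\varsigma=1$, or interior to $\mathcal P$ and set $\varsigma=-1$. We work in a small closed disc centered at $x_d$, where $\varsigma h$ is convex. Let $\omega_d=\omega(x_d)$. In this disc, the curve $\Gamma=\{\omega=\omega_d\}$ bounds the convex set

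$$U=\{\varsigma(\omega-\omega_d)\le0\}.$$

The curve is not radial, so by Eq. (3) its curvature $\kappa$ at $x_d$ is positive.

The competitors will be *split transfers* [2,3]. They consist of a straight leg at $f_{\max}$, a coast at a point $D'$ and a second straight leg at $f_{\max}$. Consider data such that $x_0\to A$, $x_f\to B$, $T\to\infty$ and $W/T\to\omega_d$. The mean rate of the split transfer tends to $\omega(D')$, uniformly in $D'$. The intermediate value theorem, applied on short segments crossing $\Gamma$, gives:

(S) For each $D\in\Gamma$ and large $T$, the data are realized by a split transfer whose drift orbit tends to $D$. Its cost tends to $|A-D|+|D-B|$.

**A non-optimal extremal**

Take the first axis tangent to $\Gamma$ at $x_d$ and the second along $\varsigma\nabla\omega(x_d)$. Fix a small $J>0$ and set

$$\sin\varphi=\frac{\kappa J}{3},\qquad \nu_1=(\cos\varphi,\sin\varphi),\qquad \nu_2=(\cos\varphi,-\sin\varphi).$$

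For $\tau>0$, define $\lambda$ by $\lambda\tau\nabla\omega(x_d)=\nu_1-\nu_2$. Its sign is $\varsigma$. During a coast of duration $\tau$ at $x_d$, the costate moves from $\nu_1$ to $\nu_2$ inside the unit disc. Extend this coast backward and forward, each for a time $J/(2f_{\max})$, by

$$\dot x=f_{\max}\,p/|p|,\qquad \dot p=-\lambda\nabla\omega(x).$$

This system conserves $f_{\max}(|p|-1)+\lambda\omega(x)=\lambda\omega_d$. The result is therefore a normal extremal of cost $J$, provided that both legs stay in $U$.

As $\tau\to\infty$, the legs converge in $C^1$ to the segments joining $x_d$ to $A=x_d-\frac J2\nu_1$ and $B=x_d+\frac J2\nu_2$. At the distance $r\le J/2$ from $x_d$, these segments lie $\kappa Jr/3$ below the tangent. The curve $\Gamma$ lies at most $(1+O(J))\kappa Jr/4$ below it. The legs thus stay in $U$ for small $J$ and large $\tau$.

The ellipse with foci $A,B$ through $x_d$ is tangent to $\Gamma$ there. Its curvature at that point is $2\sin\varphi/J=2\kappa/3<\kappa$. Some $D\in\Gamma$ hence satisfies $|A-D|+|D-B|<J$. By (S), the extremal is not optimal for large $\tau$.

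**A non-global local minimum**

Take $A_0=x_d$ and $B_0\in\Gamma$, with $d_0=|B_0-A_0|$ positive and below a quarter of the disc radius. By strict convexity the open chord $(A_0,B_0)$ is interior to $U$. Let $\Gamma_A$ and $\Gamma_B$ be the parts of $\Gamma$ at distance at most $d_0/3$ from $A_0$ and $B_0$. By compactness there is $\epsilon\in(0,d_0)$ such that

$$|A_0-D|+|D-B_0|\ge d_0+2\epsilon\quad\text{on the rest of }\Gamma.$$

Choose $A$ and $B$ on the open chord, within $\epsilon/4$ of $A_0$ and $B_0$. Let $m_A$ and $m_B$ be the minima of $|A-D|+|D-B|$ on $\Gamma_A$ and $\Gamma_B$. Both are at most $d_0+\epsilon/4$. The segment $[A,B_0]$ meets $\Gamma$ only at $B_0$, so we obtain $m_B<m_A$ by fixing $A$ and taking $B$ close enough to $B_0$.

Let $m_{AB}$ be the least length of a path from $A$ to $B$ that meets both $\Gamma_A$ and $\Gamma_B$. A segment from a point of $\Gamma$ to $A$ or $B$ meets $\Gamma$ only once. The triangle inequality and compactness therefore give $m_{AB}>m_A$. Fix $L$ with

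$$m_A<L<\min(m_{AB},\,d_0+\epsilon).$$

Consider the transfers with data $(A,B,T,\omega_dT)$ and cost at most $L$. They stay in the disc, and they meet $\Gamma$ because their mean rate is $\omega_d$. By the choice of $L$, each of them meets exactly one of $\Gamma_A$ and $\Gamma_B$. They thus form two disjoint sets, both compact for uniform convergence.

By (S), these sets are nonempty for large $T$, and their least costs tend to $m_A$ and $m_B$. The best transfer of the first set is a local minimum of the OCP that is not global.

**Property 5 : Failure of convexity.** *Let $f_{\max}>0$ be arbitrary. Consider the accelerating case near any interior orbit of $\mathcal L$, or the decelerating case near any interior orbit of $\mathcal P$. In every neighborhood of this orbit, for suitable end orbits, rotations and long durations, there exist:*

- *a normal thrust-coast-thrust extremal that is not optimal for its own data;*
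- *an instance of the OCP with a non-global local minimum and a disconnected set $\{J\le L\}$.*

A disconnected set is not the continuous image of a convex set. No continuous change of variables can therefore make these instances convex.

**Steep extremals**

The extremal built above meets $\Gamma$ at an angle of order $J$. We now show that this order cannot be increased.

Consider a normal extremal with $\lambda\ne0$, at any inclination. Assume that it coasts at $x_d$ on $[t_1,t_2]\subset(0,T)$, that it thrusts at $f_{\max}$ otherwise, and that $\tau=t_2-t_1\ge T/2$. The vectors $\nu_j=p(t_j)$ have unit length. With $G=|\nabla\omega(x_d)|>0$, write

$$\nu_1-\nu_2=\lambda\tau\nabla\omega(x_d)=2\sigma m,\qquad |m|=1,\qquad \sigma=m\cdot\nu_1=-m\cdot\nu_2=\frac{|\lambda|\tau G}{2}.$$

Thus $\sigma=\sin\varphi$, where $\varphi$ is the angle between either leg and the level curve of $\omega$ at $x_d$. Assume that the ellipse $\{|y-x_0|+|y-x_f|\le J\}$ lies in the sector, and that $\|\nabla^2\omega\|\le N$ on it. Suppose that $\delta=NJ/(G\sigma)\le1/2$. All constants in $O(\cdot)$ below are absolute.

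Let $y$ have the same data and $J'\le J$. Take $s=t$ and set

$$z=y-x,\qquad Z=\int_0^T|z|^2dt,\qquad E=\int_0^Te\,dt,\qquad \varepsilon^2=\delta Z/\tau.$$

Both transfers lie in the ellipse, whose diameter is $J$. Hence $Z\le J\sqrt{TZ}$. Taylor's formula with $W'=W$, followed by Eq. (11), gives

$$\Big|\int_0^T\nabla\omega(x)\cdot z\,dt\Big|\le\frac{NZ}2\le\tau G\sigma\varepsilon,\qquad JE\le\frac{J|\lambda|NZ}{2}=\sigma^2\varepsilon^2. \tag{15}$$

Let $t_m$ be the middle of the coast, and work on $[0,t_m]$. Set $q=|t-t_1|/\tau\le1$. Set $\nu=p/|p|$ before $t_1$ and $\nu=\nu_1$ after $t_1$.

- Before $t_1$, Eq. (7) gives $p-\nu_1=2\sigma q\,\tilde m$ with $|\tilde m-m|\le\sigma/2$. Hence $|p|-1\ge\sigma^2q$ and $|\nu-\nu_1|\le3\sigma q$. Moreover $e=|p|(|\dot y|-\nu\cdot\dot y)+(|p|-1)(f_{\max}-|\dot y|)$.
- After $t_1$, $p=(1-q)\nu_1+q\nu_2$ with $q\le1/2$. Hence $1-|p|\ge\sigma^2q$. Moreover $e=|\dot y|-p\cdot\dot y\ge\frac12(|\dot y|-\nu\cdot\dot y)$.

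With $a(t)=\int_0^t(|\dot y|-|\dot x|)$, both cases give

$$e\ge\sigma^2q\,|\dot a|,\qquad \big|\dot y-|\dot y|\nu\big|^2\le4|\dot y|\,e. \tag{16}$$

The derivative of $z-a\nu_1$ is $(\dot y-|\dot y|\nu)+\dot a(\nu-\nu_1)$. The Cauchy-Schwarz inequality and Eqs. (15,16) yield

$$|z-a\nu_1|\le5\sqrt{JE}\le5\sigma\varepsilon.$$

Let $\chi$ be the indicator of the coast and set $\tilde a=a-\chi\,a(t_m)$. Then $|\tilde a|\le J$ and, by Fubini's theorem, $\int|\tilde a|\le\tau\int q|\dot a|\le\tau E/\sigma^2$. Consequently

$$z=\chi\,z(t_m)+\tilde a\,\nu_1+O(\sigma\varepsilon),\qquad \int_0^{t_m}\tilde a^2\,dt\le\tau\varepsilon^2. \tag{17}$$

By time reversal, the same decomposition holds on $[t_m,T]$ with $-\nu_2$ in place of $\nu_1$.

Along $x$ we have $|\nabla\omega|\le2G$ and $|\nabla\omega\cdot\nu_j|\le2G\sigma$. Inserting Eq. (17) in the first estimate of Eq. (15) gives $m\cdot z(t_m)=O(\sigma\varepsilon)$. On the other hand $m\cdot z(t_m)=\sigma a(t_m)+O(\sigma\varepsilon)$. Hence $a(t_m)$ and $z(t_m)$ are $O(\varepsilon)$. Eq. (17) then gives $Z=O(\tau\varepsilon^2)=O(\delta Z)$, which forces $Z=0$ when $\delta$ is small enough.

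**Property 6 : Steep extremals.** *There is an absolute constant $C_0$ with the following property. Consider a normal thrust-coast-thrust extremal with $\lambda\neq0$ and $G>0$, which coasts at least half of the time and whose ellipse lies in the sector. If $\sin\varphi\ge C_0NJ/G$, it is the unique solution of the OCP for its data.*

The constant has not been optimized. Unlike Property 4, this result is asymptotic and is not proposed as a numerical test.

### 2.6 Solution Recap

Table 1 gathers the results for transfers contained in one band.

| | Accelerating | Decelerating |
|---|---|---|
| 0 to 77.07 deg, or 102.93 to 180 deg | Nonconvex. Non-optimal extremals exist. | Convex. Extremals are unique optima. |
| 77.07 to 90 deg, or 90 to 102.93 deg | Convex in the RAAN variable. Extremals are unique optima. | Nonconvex. Non-optimal extremals exist. |

Table 1 : Convex and nonconvex cases of the OCP

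## 3. Solution Method

This section gives the convex programs underlying Property 4. They require no costate guess and no assumption on the control structure, and they accept a lower bound on the altitude.

### 3.1 Convex Program

Let $K\subset\mathcal P$ be closed and convex, for instance $\mathcal P\cap\{V\le V_{\max}\}$. Let $x_0,x_f\in K$ have positive rates, and let $W>W_+$. The independent variable is the fraction $u\in[0,1]$ of the nodal rotation already achieved. The unknowns are the absolutely continuous path $\xi(u)\in K$ and the integrable function $\theta(u)=dt/du\geq0$.

$$\min\int_0^1\Big|\frac{d\xi}{du}\Big|\,du\quad\text{s.t.}\quad
\begin{cases}
\xi(0)=x_0,\quad \xi(1)=x_f,\quad \int_0^1\theta\,du=T,\\[2pt]
|d\xi/du|\le f_{\max}\,\theta,\\[2pt]
h(\xi)^{7/8}\,\theta^{1/8}\ge w,\qquad w=W^{1/8}.
\end{cases} \tag{18}$$

A weighted geometric mean of nonnegative concave functions is concave, so this program is convex.

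A feasible point defines a transfer in $K$ with the same cost and with the rotation $\int\omega(\xi)\theta\,du\ge W$. Conversely, a transfer in $K_*$ with a rotation $W'\ge W$ gives a feasible point, with $\theta=W'/\omega$. By Property 2, Eq. (18) therefore has the same value as the OCP in $K$ with the relaxed constraint $W'\ge W$. If this relaxed problem is feasible, it has a minimizer by the Arzelà-Ascoli theorem and the lower semicontinuity of length.

Since $W>W_+$, a minimizer costs more than $d$. Suppose that its rotation exceeds $W$. Averaging it at equal dates with a small proportion of the uniform motion along $[x_0,x_f]$ would lower the cost and keep all constraints. Every minimizer therefore has the rotation $W$ exactly, and by Property 2 it stays in $K_*$.

It follows that every solution of Eq. (18) satisfies $\theta=W/\omega(\xi)$. Suppose that two solutions differ. Their midpoint is also a solution. By strict convexity of $1/\omega$, it satisfies $\theta>W/\omega(\xi)$ on an interval, which is a contradiction.

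For a closed convex set $K\subset\mathcal L$ and $W<W_-$, no change of variable is needed. Relaxing the last constraint of Eq. (4) to

$$\int_0^T\omega(x)\,dt\le W \tag{19}$$

gives a convex program. The same averaging shows that Eq. (19) is active at every minimizer. The strict convexity of $\omega$ then gives uniqueness.

**Property 7 : Exact convex formulation.** *Let $K$ be a closed convex set containing the end orbits, whose rates are positive. Assume that $K\subset\mathcal P$ with accelerating data, or that $K\subset\mathcal L$ with decelerating data. The OCP restricted to $K$ is feasible if and only if the corresponding convex program is feasible. It then has a unique solution, given by that program. If $K$ is the whole band and the optimal cost is below $\Lambda$, this is also the unique solution of the unrestricted OCP.*

The last assertion follows from Property 2.

### 3.2 Cost Function

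For $K\subset\mathcal P$ closed and convex and $w\geq0$, let $C(x_0,x_f,T,w)$ be the least cost of a transfer in $K$ with a rotation at least $w^8$. It is $+\infty$ if there is no such transfer. By §3.1, it is the optimal cost of the OCP in $K$ when the end rates are positive and $W=w^8\ge W_-$.

The constraints of Eq. (18) are jointly convex in the unknowns and in $(x_0,x_f,T,w)$. Two transfers can therefore be averaged at equal values of $u$. The end orbits and the durations are averaged. The cost is at most the average cost, and $(\int h^7dt)^{1/8}$ is at least its average.

This argument applies to any positive continuous concave function $g$ in place of $h$. It extends to $g\ge0$ by using $g+\epsilon$ and extracting a uniform limit as $\epsilon\to0$.

**Property 8 : Convexity of the cost.** *For every closed convex set $K\subset\mathcal P$, the function $C$ is jointly convex in $(x_0,x_f,T,W^{1/8})$.*

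For $K=\mathcal P$ the exponent $1/8$ cannot be increased. The scaling $(x,t)\to(bx,bt)$ preserves the acceleration bound, so it multiplies the largest achievable rotation by $b^8$. With an exponent above $1/8$, even the domain of $C$ would not be convex.

### 3.3 Precessing Target

In a rendezvous the rotation depends on the duration. If the target leads by the angle $\Delta$ at departure, then $W=\Delta+\omega_fT$, where $\omega_f=\omega(x_f)$. Assume that $\omega(x_0)\ge\omega_f>0$. The lowest rate on $[x_0,x_f]$ is then $\omega_f$, and the condition $W\ge W_-$ reads

$$\Delta\ \ge\ \Delta_{\min}=\frac1{f_{\max}}\int_{[x_0,x_f]}(\omega-\omega_f)\,d\ell. \tag{20}$$

It does not involve $T$. By Property 2, only the transfers in $K_*$ need to be considered. On this set the function $g=(h^7-\omega_f)^{1/7}$ is concave, being a concave increasing function of $h$. The relaxed RAAN constraint is $\int g^7dt\ge\Delta$, and the averaging of §3.2 applies.

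**Property 9 : Fuel against time.** *For transfers in a closed convex set $K\subset\mathcal P$, with $\omega(x_0)\ge\omega(x_f)>0$ and $\Delta\ge\Delta_{\min}$, the optimal cost is convex in $(T,\Delta^{1/8})$.*

Consider for example debris on exactly sun-synchronous orbits of the polar band. Their RAAN gaps are constant. If the visiting order is fixed and each gap satisfies Eq. (20), sharing the mission duration among legs confined to the band is a convex problem.

## 4. Application Case

The results are applied to the debris removal transfer of [3, §4]. All figures are derived from the rounded values printed there, and the converged shooting solution is taken as an exact extremal.

### 4.1 Example Data

After reflection to prograde orbits, the transfer goes from $V_0=7450.0$ m/s and $I_0=82$ deg to $V_f=7398.6$ m/s and $I_f=81$ deg. The duration is 100 days and $W=128.2$ deg.

The extremal costs $J=598.1$ m/s, with $|\lambda|=816.97$ m/s/rad. Its drift rate of 1.287 deg/day exceeds the initial rate of 0.917 deg/day, so $\lambda>0$.

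### 4.2 Global Optimality

Eq. (6) gives $\Lambda\approx1798$ m/s. The same formula with 90 deg in place of $I_s$ shows that passing through a polar orbit costs more than 3400 m/s. The extremal therefore stays in $\mathcal P$ with $\omega>0$, and it satisfies $J<\Lambda$.

By Property 4 it is the unique optimum for $W=128.2$ deg, and every transfer with additional nodal revolutions costs more. Removing a revolution makes $W$ negative, which requires crossing the polar inclination. The solution of [3] is thus the global optimum of the model, over all control structures and all numbers of nodal revolutions.

### 4.3 Cost Bounds

For the same two orbits, Eqs. (10,12) give

$$J'\ \ge\ 598.1-18.35\,(T'-100)+14624\left[\Big(\frac{W'}{128.2}\Big)^{1/8}-1\right], \tag{21}$$

in m/s, days and degrees. By Property 2, this bound applies to every transfer of cost below $\Lambda$. Table 2 compares it with the split transfers reported in [3, Table 5] for the same two orbits.

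| $T'$ (day) | $W'$ (deg) | Lower bound (m/s) | Split transfer (m/s) |
|---|---|---|---|
| 100 | 123.20 | 525.6 | 539.3 |
| 100 | 133.20 | 668.2 | 672.0 |
| 105 | 133.11 | 575.2 | 582.3 |
| 95 | 123.29 | 618.6 | 619.3 |

Table 2 : Bounds on the optimal cost

A single extremal thus certifies that these four transfers are within 3% of their own optima.

## 5. Conclusion

The minimum-fuel transfer using natural precession has been examined for a fixed number of nodal revolutions. Within the polar band, accelerating the precession is a convex problem once the RAAN is the independent variable. Within the low band, slowing it is a convex problem in the time variable. In both cases the maximum principle is sufficient and the optimum is unique, and the band restriction can be removed below an explicit cost. In the two other cases, local minima exist that have nothing to do with the periodicity of the RAAN.

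These results concern the averaged model with a constant acceleration bound. They do not cover direct RAAN steering, mass variation or eclipses. Transfers that cross the inclination $I_s$ are covered only by Property 6.

**References**

[1] Edelbaum, T. N., "Propulsion Requirements for Controllable Satellites," *ARS Journal*, Vol. 31, 1961, pp. 1079-1089.

[2] Cerf, M., "Multiple Space Debris Collecting Mission: Optimal Mission Planning," *Journal of Optimization Theory and Applications*, 2015, arXiv:1404.1446.

[3] Cerf, M., "Low-Thrust Transfer Between Circular Orbits Using Natural Precession," *Journal of Guidance, Control, and Dynamics*, Vol. 39, 2016. Equation and table numbers refer to arXiv:1503.00644.

[4] Wen, C., Zhang, C., Cheng, Y., Qiao, D., "Low-Thrust Transfer Between Circular Orbits Using Natural Precession and Yaw Switch Steering," *Journal of Guidance, Control, and Dynamics*, Vol. 44, 2021.

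[5] Shen, H.-X., "Explicit Approximation for J2-Perturbed Low-Thrust Transfers Between Circular Orbits," *Journal of Guidance, Control, and Dynamics*, Vol. 44, 2021.

[6] Casalino, L., Forestieri, A., "Approximate Optimal LEO Transfers with J2 Perturbation and Dragsail," *Acta Astronautica*, Vol. 192, 2022, pp. 379-389.

[7] Huang, A., Li, H., "Simplified Optimization Model for Low-Thrust Perturbed Rendezvous Between Low-Eccentricity Orbits," arXiv:2211.07812, 2022.

[8] Iskender, O. B., Felicetti, L., Gokturk, K., Tellett, D., Baker, A., "Drift-Aware Multi-Target Space Tug Logistics Using Natural Orbital Precession," arXiv:2607.22974, 2026.

[9] Chen, Z., "Optimality Conditions Applied to Free-Time Multi-Burn Optimal Orbital Transfers," arXiv:1606.02190, 2016.

[10] Mangasarian, O. L., "Sufficient Conditions for the Optimal Control of Nonlinear Systems," *SIAM Journal on Control*, Vol. 4, 1966, pp. 139-152.

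[11] Açıkmeşe, B., Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, 2007, pp. 1353-1366.

[12] Verscheure, D., Demeulenaere, B., Swevers, J., De Schutter, J., Diehl, M., "Time-Optimal Path Tracking for Robots: A Convex Optimization Approach," *IEEE Transactions on Automatic Control*, Vol. 54, 2009, pp. 2318-2327.

[13] Gardner, R. J., "The Brunn-Minkowski Inequality," *Bulletin of the American Mathematical Society*, Vol. 39, 2002, pp. 355-405.

[14] Pontryagin, L., Boltyanskii, V., Gamkrelidze, R., Mishchenko, E., *The Mathematical Theory of Optimal Processes*, Wiley Interscience, 1962.

**Acronyms**

| | |
|---|---|
| OCP | Optimal Control Problem |
| PMP | Pontryagin Maximum Principle |
| RAAN | Right Ascension of the Ascending Node |
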